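# Clustering in hypergraphs with time-interval edge labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical edge clustering gives each node of a hypergraph one of $k$ labels so that few hyperedges disagree with their nodes. It handles temporal data by using time bins as labels, and it can be approximated within a factor of 2 for any hyperedge size. We ask what happens when the time of an interaction is only known to lie in an *interval* of bins.

The answer is governed by the iterated logarithm. For hyperedges of size at most $r$, we round a linear program within a factor of $\min\{r,\ O(\log^*k\,(\log\log^*k)^3)\}$. Under the Unique Games Conjecture, no efficient algorithm beats $\Omega(\min\{r,\log^*k\})$, and for each fixed $r$ the ratio $r$ is optimal. The algorithm also improves the $O(\log k)$ guarantee for undirected node-weighted multicut with triangle-cast demands.

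## 1 Introduction

Group interactions such as meetings, message threads and joint projects take place at particular times. Amburg, Veldt and Benson [2] use this information by dividing time into $k$ bins and treating the bin of an interaction as its category. Each node is assigned a bin, and an interaction is a mistake unless all its participants are assigned the bin in which it occurred. Their linear program approximates the fewest mistakes within a factor of 2, however large the interactions are.

Timestamps are often less precise than this. One record gives a day, another a month, and a third only a deadline. The same authors briefly consider the extreme case of an unlabeled edge, which asks only that its nodes share a cluster. We study everything in between. Each hyperedge carries an interval, and it is satisfied when its nodes are assigned one common bin from that interval. Does a constant approximation ratio survive?

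For small hyperedges it does, since a standard rounding gives ratio $r$ on hyperedges of size at most $r$. We show that this is optimal under the Unique Games Conjecture (UGC), so no constant works for all sizes. With $k$ bins, the hardness factor is at least $(1-o(1))\log^*k$.

Our main result is that this very slow growth is essentially the truth. We round the natural linear program within $O(\log^*k\,(\log\log^*k)^3)$, for hyperedges of any size. The best guarantee we know from published work is $O(\log k)$. If intervals are replaced by arbitrary sets of bins, the problem is hard to approximate within any factor below $k-1$.

The algorithm rests on a statement about distributions. We construct a random function that maps every distribution on $\{1,\dots,k\}$ to a point between the extremes of its support. On any given $\ell_1$ ball of radius $\varepsilon$, the function is constant except with probability $\varepsilon(\log^*k)^{1+o(1)}$.

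## 2 Preliminaries and related work

Write $[k]=\{1,\dots,k\}$ with $k\ge2$, and let $\Delta_k$ be the set of distributions on $[k]$. Let $x^+=\max\{x,0\}$. The iterated logarithm $\log^*k$ is the number of applications of $\log_2$ needed to bring $k$ to at most 1. Asymptotic bounds in $k$ refer to large $k$.

### 2.1 Interval edge clustering objective

An instance is a hypergraph $(V,E)$ in which each hyperedge $e$ has a weight $w_e\ge0$ and a nonempty interval $I_e\subseteq[k]$. Let $r$ be the largest hyperedge size. A clustering $Y:V\to[k]$ *satisfies* $e$ if there is a $t\in I_e$ with $Y[v]=t$ for all $v\in e$. Otherwise $e$ is a *mistake*. **Interval Edge Clustering** asks for a clustering that minimizes the total weight of mistakes.

One-point intervals give the objective of [2], and $I_e=[k]$ gives its unlabeled edges.

### 2.2 Relation to labeling and multicut

On graphs, our problem is closely related to uniform metric labeling [16]. Chekuri and Ene [5] study hypergraph labeling and obtain a ratio equal to the hyperedge size. With arbitrary lists of allowed labels, Mirzakhani and Vondrák [19] prove UGC-hardness of $k-1-\varepsilon$.

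The problem is also a node-weighted multicut problem (Section 4.6). The closest case previously studied is *triangle-cast*, in which a terminal $s_i$ must be separated from a terminal $t_j$ whenever $i\le j$. Chekuri, Kamath, Kannan and Viswanath [6] prove an $O(\log k)$ bound. It holds in directed graphs and therefore covers node deletion. Chekuri and Madan [7] give a 2-approximation for undirected *edge* deletion.

### 2.3 Additional related work

Veldt [22] sharpened the guarantees of [2] and showed that no constant below 2 is possible under UGC. Later work treats overlapping clusters, node deletion, other objectives and faster algorithms [9, 10, 13, 21], with one category per hyperedge.

Several of our tools come from the interior point problem in differential privacy [4]. Recursing from $k$ points to $\log k$ points is due to Beimel, Nissim and Stemmer [3]. Mapping a point to the depth at which it leaves a heavy path is due to Kaplan et al. [15]. Cohen et al. [8] used that map to reach sample complexity $\tilde O(\log^*k)$. Our Ramsey argument adapts that of Alon et al. [1]. Impagliazzo et al. [14] compute approximate medians reproducibly using shared randomness.

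These privacy and reproducibility guarantees compare two inputs at a time. A hyperedge needs *all* its nodes to receive the same output, and a union bound over the nodes would bring back the factor $r$. Sections 4.3–4.5 obtain agreement on a whole ball at once.

## 3 The case of small hyperedges

We use the following relaxation throughout. For one-point intervals it is equivalent to the linear program of [2].

$$
\begin{array}{lll}
\min & \sum_{e} w_e x_e\\
\text{s.t.} & p_v\in\Delta_k & v\in V,\\
& 0\le y_e(t)\le p_v(t) & e\in E,\ v\in e,\ t\in[k],\\
& y_e(t)=0 & e\in E,\ t\notin I_e,\\
& x_e=1-\sum_t y_e(t) & e\in E.
\end{array}\tag{1}
$$

The rounding of Kleinberg and Tardos [16] works in rounds. Each round draws $t\in[k]$ and $\theta\in(0,1]$ uniformly, and gives label $t$ to every unlabeled node with $p_v(t)\ge\theta$. Its standard analysis carries over.

**Proposition 1.** *This rounding makes a mistake at $e$ with probability at most $rx_e$.*

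*Proof.* Consider the first round that labels a node of $e$. The edge is satisfied if $\theta\le y_e(t)$ in that round, which has probability
$$\frac{1-x_e}{\sum_t\max_{v\in e}p_v(t)}\ \ge\ \frac{1-x_e}{1-x_e+rx_e}\ \ge\ 1-rx_e.\qquad\square$$

## 4 Hyperedges of any size

We first prove the lower bounds and then develop an algorithm that nearly matches them.

### 4.1 Hardness of Interval Edge Clustering

Fix $n,r\ge2$ and a set $U$ of size $m=n+r-1$. A *selection* chooses an element $\varphi(S)\in S$ for every $n$-subset $S$ of $U$. An $(n-1)$-subset $T$ is *split* if $\varphi$ is not constant on the $r$ sets $T+x$ with $x\in U\setminus T$. Let $\kappa(n,r)$ be the least possible fraction of split sets.

**Lemma 2.** *We have $\kappa(n,r)\ge1-\frac{n-1}{r+1}$. If $n\ge r$, then also $\kappa(n,r)\ge\frac rm-\left(\frac{r-1}{n}\right)^{r/(r-1)}$.*

*Proof.* If $T$ is not split, the common value $y(T)$ belongs to $T$. The map $T\mapsto T-y(T)$ is injective on unsplit sets. Indeed, if $R+y$ and $R+y'$ both map to $R$ with $y\neq y'$, then $\varphi(R+y+y')$ equals both $y$ and $y'$. So the unsplit fraction is at most $\binom m{n-2}/\binom m{n-1}=\frac{n-1}{r+1}$.

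For the second bound, pass to complements. Let $\mathcal A_y$ consist of the $(r-1)$-sets $U\setminus S$ with $\varphi(S)=y$. Let $\mathcal B_y$ consist of the $r$-sets $U\setminus T$ with $T$ unsplit and $y(T)=y$. Both families live in $U-y$. Let $\alpha_y$ and $\beta_y$ be their densities among the subsets of $U-y$ of the respective sizes.

Lovász's form of the Kruskal–Katona theorem [17] says that $\binom\xi r$ sets of size $r$, for real $\xi\ge r$, together contain at least $\binom\xi{r-1}$ sets of size $r-1$. Every $(r-1)$-subset of a member of $\mathcal B_y$ is in $\mathcal A_y$. Hence, if $|\mathcal B_y|=\binom\xi r\geq 1$,
$$\beta_y=\prod_{i=0}^{r-1}\frac{\xi-i}{m-1-i},\qquad \alpha_y\ge\prod_{i=0}^{r-2}\frac{\xi-i}{m-1-i}.$$
The factors are nonincreasing in $i$, so $\beta_y\le\alpha_y^{r/(r-1)}$.

Each $\alpha_y$ is at most 1, and $\sum_y\alpha_y=1+\frac{r-1}n$. By convexity, $\sum_y\beta_y\le1+(\frac{r-1}n)^{r/(r-1)}$. The unsplit fraction equals $(1-\frac rm)\sum_y\beta_y$, which gives the bound. $\square$

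Call a map $Y:\binom{[k]}n\to[k]$ *interior* if $\min S\le Y[S]\le\max S$ for all $S$. The next lemma shows that a random interior map acts like a selection on some set $U$.

**Lemma 3.** *There is a constant $c_0$ with the following property. Let $0<\delta<1$ and $\log^*k\ge n+\log^*(m/\delta)+c_0$, and let $Y$ be a random interior map. Then there are an $m$-set $U\subseteq[k]$ and a map $\pi:[k]\to U$ such that, with probability at least $1-\delta$, the map $S\mapsto\pi(Y[S])$ is a selection on $U$.*

*Proof.* Put $\zeta=\delta/(n2^m)$. For $A=\{a_0<\dots<a_n\}$ let $P_i(A)=\Pr[Y[A-a_i]<a_i]$. Color $A$ by the vector $(\lfloor P_i(A)/\zeta\rfloor)_{0<i<n}$. This uses at most $g=\lceil1+1/\zeta\rceil^n$ colors.

By the Erdős–Rado theorem [12], as stated in [1], there is a set of size $3m$ whose $(n+1)$-subsets all have one color, provided $k$ is at least the $n$-fold iterated base-2 exponential of $9mg\log g$. Our hypothesis ensures this. Divide that set into consecutive triples $u'<u<u''$, and let $U$ consist of the middle elements. Let $\pi$ send $[u',u'')$ to $u$, and define it arbitrarily elsewhere.

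Take $S=\{s_1<\dots<s_n\}\subseteq U$ and $0<i<n$. Then
$$\Pr[s_i''\le Y[S]<s_{i+1}']=P_i(S+s_{i+1}')-P_i(S+s_i'')<\zeta.$$
With probability at least $1-\delta$, none of these events occurs for any $S$ and $i$. Since $Y$ is interior, each $Y[S]$ then lies in $[s',s'')$ for some $s\in S$. $\square$

We convert gaps into hardness using a theorem of Ene, Vondrák and Wu [11] (see also [7, Theorem 3.4]). Consider a minimization CSP given by finitely many cost functions $[k]^i\to[0,1]$, one of which is the indicator that two variables differ. Its *basic LP* chooses a distribution for each variable and a joint distribution with those marginals for each constraint, minimizing expected cost. If some instance has integrality gap $\Gamma$, then under UGC it is NP-hard to approximate the CSP within $\Gamma-\varepsilon$, for every $\varepsilon>0$.

For fixed $k$ and $r\geq2$, our problem is such a CSP. A proof of UGC has been announced in [20]. We keep it as an explicit hypothesis.

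**Theorem 4.** *Assume UGC. It is NP-hard to approximate Interval Edge Clustering within*

1. *$c\min\{r,\log^*k\}$, for an absolute $c>0$, every fixed $r\ge2$ and every large fixed $k$;*
2. *$\log^*k-O(\log^*\log^*k)$, for every large fixed $k$, when $r$ is unrestricted;*
3. *$r-\varepsilon$, for every fixed $r\ge2$ and $\varepsilon>0$, when $k$ is a large enough constant.*

*Proof.* Let $n,r,\delta,k$ be as in Lemma 3. The nodes are the $n$-subsets of $[k]$. Each node $S$ has a one-node hyperedge with interval $[\min S,\max S]$ and weight 1. For all disjoint $T,X\subseteq[k]$ with $|T|=n-1$ and $|X|=r$, add the hyperedge $e(T,X)=\{T+x:x\in X\}$ with interval $[k]$.

By Lemma 3, every random interior map makes a mistake at some $e(T,X)$ with probability at least $(1-\delta)\kappa(n,r)$. The minimax theorem gives weights on these hyperedges, summing to 1, under which every interior map pays at least $(1-\delta)\kappa(n,r)$. Any other clustering pays at least 1.

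In the basic LP, give node $S$ the uniform distribution on $S$. The one-node hyperedges cost nothing. For $e(T,X)$, with probability $1-1/n$ give all its nodes the same uniform element of $T$, and otherwise give each $T+x$ the label $x$. The total cost is $1/n$. The gap is therefore at least $(1-\delta)\,n\,\kappa(n,r)$, and the same holds for (1).

It remains to choose parameters and apply Lemma 2.

1. Take $n=\min\{\lfloor r/2\rfloor+1,\lfloor\frac12\log^*k\rfloor\}$, hyperedges of size $2n-2\le r$, and $\delta=\frac12$. The gap is at least $n/4$.
2. Take $r=n^2$ and $\delta=1/n$. The gap is at least $n-2$, and Lemma 3 allows $n=\log^*k-O(\log^*\log^*k)$.
3. Fix $r$, and let $n\to\infty$ and $\delta\to0$. The second bound of Lemma 2 gives $\liminf n\kappa(n,r)\ge r$. $\square$

### 4.2 Rounding through stable interior points

A *$C$-stable interior rule* is a random function $F:\Delta_k\to[k]$ with two properties.

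- For every $p$, the label $F(p)$ always lies between the least and greatest labels in the support of $p$.
- For every $p$ and $\varepsilon\ge0$, with probability at least $1-C\varepsilon$, $F$ is constant on $\{p'\in\Delta_k:\|p'-p\|_1\le\varepsilon\}$.

**Theorem 5.** *There is a $C$-stable interior rule with $C=O(\log^*k\,(\log\log^*k)^3)$ that can be evaluated in polynomial time.*

Before proving this, we derive the approximation guarantee.

**Theorem 6.** *Interval Edge Clustering has a randomized polynomial-time algorithm whose expected cost is at most $\min\{r,\ O(\log^*k\,(\log\log^*k)^3)\}$ times the value of (1).*

*Proof.* Proposition 1 gives the ratio $r$. For the other bound, solve (1), draw $F$ once, and set $Y[v]=F(p_v)$.

Consider $e$ with $x_e<1$, and put $p_e=y_e/(1-x_e)$. This distribution is supported in the interval $I_e$, so $F(p_e)\in I_e$. For each $v\in e$,
$$\|p_v-p_e\|_1\le\|p_v-y_e\|_1+\|y_e-p_e\|_1=2x_e.$$
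Thus $e$ is a mistake with probability at most $2Cx_e$. $\square$

The rule makes all its random choices through two subroutines. The first uses exponential shifts, as is common in graph decomposition [18]. Given finitely many scored options, an accuracy $\Delta>0$ and an integer $N\geq1$, put $\lambda=\ln(N+1)/\Delta$. **NoisyMax** adds independent noise to each score, with density proportional to $e^{-\lambda x}$ on $[0,\Delta]$. It returns the option with the largest total, breaking ties in a fixed order.

**Lemma 7.** *The winner's score is always within $\Delta$ of the maximum. Suppose at most $N$ scores are within $\Delta$ of the maximum. Then, with probability at least $1-4\lambda\varepsilon$, the winner is the same under all perturbations that change each score by at most $\varepsilon$.*

*Proof.* The first claim is immediate. For the second, it suffices that the winner leads by more than $2\varepsilon$.

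A noise variable $Z$ has density $\lambda(\Pr[Z>x]+1/N)$ at $x\in[0,\Delta]$. Fix one of the at most $N$ options that can win, and condition on the other noises. This option wins when its noise exceeds some fixed threshold. So it wins with a lead of at most $2\varepsilon$ with probability at most $2\varepsilon\lambda(\Pr[\text{it wins}]+1/N)$. Remove the conditioning and sum over these options. $\square$

The second subroutine is one step of the recursion in [3].

**Lemma 8.** *There is a randomized procedure* **Cutoff** *whose input is a nonincreasing $f:\{0,\dots,2^d\}\to[0,1]$ with $f(0)=1$ and $f(2^d)=0$. It always returns $i<2^d$ with $f(i)\ge\frac1{12}$ and $f(i+1)<1$. For $\delta<\frac16$, with probability $1-O(\delta\log(d+2))$, it returns the same $i$ on all inputs $f'$ with $\|f'-f\|_\infty\le\delta$.*

*Proof.* For $0\le j\le d$, let $g(j)$ be the maximum of $\min\{f(\alpha),1-f(\beta)\}$ over dyadic intervals $[\alpha,\beta]$ of length $2^{d-j}$. Thus $g(0)=1$. Put $g(d+1)=0$.

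Run binary search on $j$, comparing $g(j)$ with $\frac34$ by NoisyMax with $\Delta=\frac1{24}$ and $N=2$. This finds $j\le d$ with $g(j)>\frac23$ and $g(j+1)<\frac56$. Let $[\alpha,\beta]$ attain $g(j)$. It is the only dyadic interval of its length with $f(\alpha)>\frac12>f(\beta)$, and this remains true after a perturbation below $\frac16$.

If $j=d$, return $\alpha$. Otherwise, $f$ takes a value in $[\frac16,\frac56]$ at $\alpha$, at $\beta$ or at their midpoint. Indeed, if both endpoints fail, then $f(\alpha)>\frac56$ and $f(\beta)<\frac16$, and $g(j+1)<\frac56$ forces the midpoint to succeed. Choose among these three points by NoisyMax with scores $\min\{f,1-f\}$, $\Delta=\frac1{12}$ and $N=3$. The result has $\frac1{12}\le f(i)\le\frac{11}{12}$.

There are $O(\log(d+2))$ calls, and a perturbation changes each score by at most $\delta$. Apply Lemma 7 to each call. $\square$

### 4.3 Shrinking the label set

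Fix $\eta>0$. Let $c$ be a nonnegative mass vector on the *leaves* $0,\dots,2^h-1$. A *block* is a dyadic set of leaves $[\alpha,\beta)$, with *endpoints* $\alpha$ and $\beta$. The blocks form a binary tree. For a non-leaf block $v$, let $b(v)$ be the mass of its lighter child, and put
$$\tau(c)=\max\{\eta,\ \max_v b(v)\}.$$

The *heavy path* $v_0\supset\dots\supset v_h$ starts at the root and always enters the heavier child, going left on ties. Its *legs* are the blocks $\omega_j=v_j\setminus v_{j+1}$. A block off the path is contained in a leg, so **every block of mass greater than $\tau(c)$ is on the heavy path**. In particular, if $\tau(c)>\eta$, any lighter child of mass $\tau(c)$ is a leg.

For $0\le j<h$, define a real interval $J_j$ and a new mass $\Phi(c)(j)$ by
$$J_j=\big[\,c(v_{j+1}),\ c(v_{j+1})+\min\{c(\omega_j),\eta\}\,\big],\qquad \Phi(c)(j)=\operatorname{length}\big(J_j\cap[\tau(c),\infty)\big).$$
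In words, $\Phi$ moves each leg's mass to its depth, caps it at $\eta$, and discards the deep end of the path. Since $J_j\subseteq[c(v_{j+1}),c(v_j)]$, the intervals have disjoint interiors, and
$$\Phi(c)(j)\le\min\{c(\omega_j),\eta\},\qquad \sum_{i\ge j}\Phi(c)(i)\le\big(c(v_j)-\tau(c)\big)^+.\tag{2}$$

We will iterate $\Phi$ about $\log^*k$ times, so its exact Lipschitz constant matters.

**Lemma 9.** *In the $\ell_1$ norm, $\Phi$ is 1-Lipschitz. So is $c\mapsto c(v)-\tau(c)$, for every block $v$.*

*Proof.* The second function is built by minima and maxima from $c(v)-\eta$ and the differences $c(v)-c(u)$ for blocks $u$. These are affine with coefficients in $\{-1,0,1\}$, which proves the second claim.

Let $a(v)$ be the mass of the heavier child of $v$. Then
$$\Phi(c)(j)=\sum_{v\text{ at depth }j}\Big[\big(a(v)+\min\{b(v),\eta\}-\tau\big)^+-\big(a(v)-\tau\big)^+\Big],$$
because blocks of mass at most $\tau$ contribute zero. Hence $\Phi$ is continuous and piecewise linear. It suffices to show that, off finitely many hyperplanes, each partial derivative has $\ell_1$ norm at most 1. We may therefore assume that there are no ties in the definitions and that $\tau$ is not an endpoint of any $J_j$.

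Increase the mass of one leaf at unit rate. Suppose it lies in $\omega_i$, taking $i=h$ if it is $v_h$. The intervals $J_j$ with $j<i$ slide upward at unit speed. The top of $J_i$ rises at unit speed if $i<h$ and $c(\omega_i)<\eta$. All other endpoints stay fixed.

*Case 1: $\tau$ stays fixed.* A coordinate $j<i$ changes only if $\tau\in J_j$. Coordinate $i$ changes only if the top of $J_i$ is above $\tau$, and then every $J_j$ with $j<i$ is entirely above $\tau$. So at most one coordinate changes, at unit rate.

*Case 2: $\tau$ rises.* The leaf lies in a lighter child of mass $\tau>\eta$, which must be $\omega_i$. So all the intervals keep their lengths, and each moves relative to $\tau$ at speed 0 or 1. Only the interval containing $\tau$ changes its contribution. $\square$

Set $h_0=\lceil\log_2 2k\rceil$ and $h_{\ell+1}=\lceil\log_2h_\ell\rceil$. Let $L=\log^*k+O(1)$ be the first index with $h_L=1$, and put $K=L+2$. Choose $\gamma=\Theta(1/(K\log K))$, with $\gamma<\frac14$, small enough that
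$$4\gamma K\Big(1+\ln\frac1{4\gamma}\Big)\le\frac1{10},\tag{3}$$
and put $\eta=2\gamma$.

Given $p\in\Delta_k$, let label $t$ *own* the sibling leaves $2t-2$ and $2t-1$, and let $c_0$ give each of them mass $p(t)/2$. Define $c_{\ell+1}=\Phi(c_\ell)$, padding with zeros so that $c_\ell$ has $2^{h_\ell}$ leaves.

By Lemma 9, every $c_\ell$ is a 1-Lipschitz function of $p$. Moreover, every leaf at level $\ell$ has mass at most $\tau(c_\ell)$. At level 0 this holds because siblings have equal mass, and at later levels it follows from (2).

### 4.4 Routes back to the labels

A *cut* at level $\ell$ is an integer $z\in[0,2^{h_\ell}]$. It *separates* leaves $x<x'$ if $x<z\le x'$. A *seed* consists of a level $D<L$, a non-leaf block $v$ at that level, and an endpoint $z_D$ of one of its children.

Given a seed, a *route* is a string $\sigma=(\sigma_0,\dots,\sigma_{D-1})\in\{0,1\}^D$. It determines cuts $z_{D-1},\dots,z_0$ in turn. Take the block at depth $\min\{z_{\ell+1},h_\ell\}$ on the heavy path of $c_\ell$. Let $z_\ell$ be its left endpoint if $\sigma_\ell=0$, and its right endpoint otherwise. The *margins* of the route are
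$$\mu_\ell(\sigma)=c_\ell\big([z_\ell,\infty)\big)\quad(0\le\ell\le D),\qquad \mu_{-1}(\sigma)=c_0\big([0,z_0)\big).$$
If $\mu_{-1}$ and $\mu_0$ are positive, the owner of leaf $z_0$ lies between the extremes of the support of $p$. The other margins make the route stable.

**Lemma 10.** *Fix a seed.*

*(a) For each $\ell\in\{-1,\dots,D\}$ there is a numbering $\operatorname{rank}_\ell$ of the routes by $0,\dots,2^D-1$, independent of $p$, along which $\mu_\ell$ is nonincreasing.*

*(b) Suppose $\|p-p'\|_1\le\varepsilon$ and all margins of $\sigma$ at $p$ exceed $\varepsilon$. Then $\sigma$ has the same cuts at $p'$, and each margin changes by at most $\varepsilon$.*

*Proof.* (a) We construct orders along which $z_\ell$ is nondecreasing. Any order works for $\ell=D$. For $0\le\ell<D$, list the routes with $\sigma_\ell=0$ in the order for $\ell+1$, followed by those with $\sigma_\ell=1$ in the reverse order. This works because the blocks on the heavy path are nested. For $\ell=-1$, reverse the order for $\ell=0$.

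(b) Suppose $z_{\ell+1}=j$ for both inputs. Since $\mu_{\ell+1}>\varepsilon$ at $p$, we have $j<h_\ell$, and (2) gives $c_\ell(v_j)-\tau(c_\ell)>\varepsilon$. By Lemma 9 this difference is still positive at $p'$. So $v_j$ is on both heavy paths, and $z_\ell$ agrees. Induction gives equality of all cuts. The margins are then masses of fixed sets, so each changes by at most $\varepsilon$. $\square$

For a set $U$ of indices, let $\mu_{(1)}\le\mu_{(2)}\le\cdots$ be the margins with indices in $U$, sorted. Define
$$Q_U(\sigma)=\min_{1\le j\le|U|}\big(\mu_{(j)}-(j-1)\gamma\big),\qquad Q_\emptyset=\infty.$$
Write $Q$ when $U=\{-1,\dots,D\}$. A route with positive $Q$ may have some small margins, but only a few.

**Lemma 11.** *For every $p$, there is a seed with $b(v)>2\gamma$ that has a route with $Q(\sigma)\ge2\gamma$.*

*Proof.* Follow a random particle through the levels, starting at a leaf $X_0$ drawn from $c_0$. If $X_\ell$ lies in leg $\omega_j$, the particle moves to $X_{\ell+1}=j$ with probability $c_{\ell+1}(j)/c_\ell(\omega_j)$ and otherwise dies. It also dies if $X_\ell$ is the last block of the heavy path. Thus it is alive at leaf $x$ of level $\ell$ with probability $c_\ell(x)$.

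Put $\rho_{-1}=c_0([0,X_0])$ and $\rho_\ell=c_\ell([X_\ell,\infty))$, with $\rho_\ell=\infty$ after death. Each of these satisfies $\Pr[\rho_\ell\le s]\le s$. Hence
$$W=\sum_{\ell=-1}^{L}\frac1{\max\{\rho_\ell,4\gamma\}}\qquad\text{has}\qquad \mathbb E\,W\le K\Big(1+\ln\frac1{4\gamma}\Big).$$
Call a trajectory *good* if $W<1/(4\gamma)$, and *bad* otherwise. By (3) and Markov's inequality, bad trajectories have probability at most $\frac1{10}$. A good trajectory has every $\rho_\ell>4\gamma$, and so $\sum_\ell1/\rho_\ell<1/(4\gamma)$.

*Claim.* At some level $D<L$, a leg of mass greater than $\eta$ contains a good trajectory, while another good trajectory is alive outside that leg.

Suppose not. Let $G_\ell$ be the probability of being good and alive at level $\ell$, so $G_0\ge\frac9{10}$. Consider a level $\ell<L$ with $G_\ell>\frac12$, and write $\tau=\tau(c_\ell)$. Every leg has mass at most $\frac12$, so some good trajectory is alive outside it. Legs of mass greater than $\eta$ therefore contain only bad trajectories.

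The probability of dying in a leg $\omega_j$ of mass at most $\eta$ is the length of $J_j\cap[0,\tau]$. The probability of dying at the last block $v_h$ is the length of $[0,c_\ell(v_h)]\subseteq[0,\tau]$. These sets have disjoint interiors, so $G_\ell-G_{\ell+1}\le\tau$.

If $\tau>\eta$, some leg has mass $\tau$, and at most $\eta$ of this mass survives. So in all cases
$$G_\ell-G_{\ell+1}\le\eta+\Pr[\text{the trajectory is bad and dies at level }\ell].$$
By induction, $G_\ell\ge\frac9{10}-L\eta-\frac1{10}\ge\frac34$ for all $\ell\le L$. But $c_L$ has two leaves, so $G_L\le2\eta<\frac34$. This proves the claim.

An endpoint $z_D$ of that leg separates the two trajectories. Take it as the seed, with $v$ the parent of the leg. Now suppose $z_{\ell+1}$ separates them at level $\ell+1$. At level $\ell$, exactly one of them is then inside the block at depth $z_{\ell+1}$ on the heavy path. One endpoint of this block separates them, and we choose $\sigma_\ell$ accordingly.

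Each margin $\mu_\ell(\sigma)$ is at least the smaller of the two values of $\rho_\ell$. Therefore $\sum_\ell1/\mu_\ell(\sigma)<1/(2\gamma)$. This gives $\mu_{(j)}>2\gamma j$ for every $j$, and so $Q(\sigma)\ge2\gamma$. $\square$

### 4.5 Choosing a route

Testing a margin to precision $q$ contributes about $1/q$ to the stability constant. Testing every level to precision $\gamma$ would therefore cost more than $L^2$. Lemma 11 says that, along a suitable route, only about $q/\gamma$ levels need precision $q$.

Algorithm 1 finds these levels from the finest precision to the coarsest. Once it has chosen a level, it replaces the margin condition there by a cutoff on ranks. The ranks do not depend on $p$, so later rounds never have to repeat a fine test.

> **Algorithm 1: a stable interior rule.**
>
> **Input:** $p\in\Delta_k$. **Output:** a label $F(p)$.
>
> 1. Compute $c_0,\dots,c_L$.
> 2. Choose a seed by NoisyMax, with scores $\min\{b(v),\max_\sigma Q(\sigma)^+\}$, $\Delta=\gamma$ and $N=\lceil3K/\gamma\rceil$.
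> 3. Set $\Sigma\leftarrow\{0,1\}^D$, $U\leftarrow\{-1,\dots,D\}$ and $q\leftarrow\gamma$.
> 4. While $U\ne\emptyset$:
>    - **(a)** For each $B\subseteq U$ of size $\min\{2q/\gamma,|U|\}$, put
>    $$R_B(\sigma)=\Big(\min\Big\{\min_{\ell\in B}\mu_\ell(\sigma),\ Q_{U\setminus B}(\sigma)-2q\Big\}\Big)^+.$$
>    Choose $B$ by NoisyMax, with scores $\max_{\sigma\in\Sigma}R_B(\sigma)$, $\Delta=q/2$ and $N=K^{2q/\gamma}$.
>    - **(b)** For each $\ell\in B$, let $i_\ell=\text{Cutoff}(f_\ell)$, where
>    $$f_\ell(i)=\min\Big\{1,\ \tfrac2q\max\{R_B(\sigma):\sigma\in\Sigma,\ \operatorname{rank}_\ell(\sigma)\ge i\}\Big\}$$
>    for $0\le i\le2^D$, and an empty maximum is 0.
>    - **(c)** Remove from $\Sigma$ every route with $\operatorname{rank}_\ell(\sigma)>i_\ell$ for some $\ell\in B$. Set $U\leftarrow U\setminus B$ and $q\leftarrow2q$.
> 5. Take the lexicographically first route in $\Sigma$, and return the owner of its leaf $z_0$.

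Successive subroutine calls use independent random numbers. All inputs $p$ share these numbers.

**Lemma 12.** *For every input and every random outcome, the following hold before each round and at termination.*

*(i) Some $\sigma\in\Sigma$ has $Q_U(\sigma)\ge q$.*

*(ii) Every $\sigma\in\Sigma$ has $\mu_\ell(\sigma)\ge\gamma/24$ for all indices $\ell\notin U$.*

*Proof.* By Lemmas 7 and 11, the chosen seed has score at least $\gamma$. So both statements hold initially.

In a round, take $\sigma$ as in (i), and let $B_0$ index its $\min\{2q/\gamma,|U|\}$ smallest margins in $U$. These margins are at least $q$. If $B_0\ne U$, removing them lowers the sorted position of every other margin by $2q/\gamma$, so $Q_{U\setminus B_0}(\sigma)\ge Q_U(\sigma)+2q$. In either case $R_{B_0}(\sigma)\ge q$.

For the chosen set $B$, some $\sigma^*\in\Sigma$ therefore has $R_B(\sigma^*)\ge q/2$. In particular $f_\ell(0)=1$, so $f_\ell$ is a valid input to Cutoff. Since $f_\ell(i_\ell+1)<1$, we have $\operatorname{rank}_\ell(\sigma^*)\le i_\ell$ for every $\ell\in B$. Thus $\sigma^*$ survives. It has $Q_{U\setminus B}(\sigma^*)\ge2q$, which proves (i).

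Since $f_\ell(i_\ell)\ge\frac1{12}$, some route of rank at least $i_\ell$ has $\mu_\ell\ge q/24$. By Lemma 10(a), so does every route of rank at most $i_\ell$. This proves (ii). $\square$

*Proof of Theorem 5.* At termination, $\Sigma$ is nonempty and all margins of its routes are at least $\gamma/24$. So the output lies between the extremes of the support.

For stability, fix $p$ and consider the ball of radius $\varepsilon$ around it. We may assume $\varepsilon<\gamma/24$, by taking $C\ge24/\gamma$. Suppose each subroutine call returns the same answer throughout the ball. Then the seed and final route are the same, and Lemma 10(b) shows that the output is the same. It remains to bound the probability that a call is the first to disagree.

*The seed.* We have $Q\le\min_\ell\mu_\ell$. So if $Q(\sigma)>\varepsilon$ at either of two inputs within distance $\varepsilon$, Lemma 10(b) applies, and $Q(\sigma)$ differs by at most $\varepsilon$ between them. Otherwise both values of $Q(\sigma)^+$ lie in $[0,\varepsilon]$. As $b(v)$ is also 1-Lipschitz, each seed score on the ball is within $\varepsilon$ of its value at $p$.

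A seed whose score is within $\gamma$ of the maximum has $b(v)\ge\gamma$, by Lemma 11. At each level, the blocks of mass at least $\gamma$ form a tree with at most $1/\gamma$ leaves. This tree has fewer than $1/\gamma$ blocks with two children, and each of them gives three seeds. So our choice of $N$ is valid, and this call disagrees with probability $O(\varepsilon\log K/\gamma)$.

*One round.* Condition on the earlier random numbers, and assume all earlier calls agreed. Then the seed, $\Sigma$, $U$ and $q$ are the same throughout the ball. By Lemma 12(ii), at every input in the ball, the routes in $\Sigma$ have margins above $\varepsilon$ at all indices outside $U$. Also $R_B\le\min_{\ell\in U}\mu_\ell$. The argument just used for $Q^+$ now shows that, for $\sigma\in\Sigma$, the value $R_B(\sigma)$ on the ball is within $\varepsilon$ of its value at $p$.

Step (a) has at most $K^{2q/\gamma}$ options. By Lemma 7, it disagrees with probability
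$$O\Big(\varepsilon\cdot\frac{(q/\gamma)\log K}{q}\Big)=O(\varepsilon\log K/\gamma).$$
In step (b), each $f_\ell$ changes by at most $2\varepsilon/q<\frac16$. There are at most $2q/\gamma$ calls. By Lemma 8, their total probability of disagreement is also $O(\varepsilon\log K/\gamma)$.

Since $q$ doubles, there are $O(\log K)$ rounds. Summing gives $C=O(\log^2K/\gamma)=O(K\log^3K)$. $\square$

**Computational considerations.** There are $O(k)$ seeds, at most $2^K$ routes per seed, and at most $2^K$ sets $B$. Since $K=\log^*k+O(1)$, all scores can be computed by enumeration in polynomial time. Once the random numbers are drawn, each node is rounded using only its own LP vector.

**Considerations for hierarchical labels.** Theorem 6 also holds when the labels are the $k$ vertices of a tree and each $I_e$ is a connected subtree. Root the tree and number its vertices in preorder. Divide $p$ into its lower and upper halves of mass, and normalize each. Both halves are 2-Lipschitz functions of $p$. Apply $F$ to them to obtain $a\le b$, and return their lowest common ancestor $u$. This rule has stability constant at most $4C$.

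There are support points $x\le a\le x'\le b\le x''$. Descendant sets are intervals in preorder, so $x'$ is $u$ or a descendant of $u$. No single child subtree of $u$ contains the whole support, because it would then contain both $a$ and $b$. Every connected set containing the support therefore contains $u$, which is what the proof of Theorem 6 needs.

### 4.6 A node-weighted multicut formulation

Take an undirected vertex-weighted graph in which every vertex carries an interval in $[k]$, with non-terminals carrying $[k]$. Two vertices form a demand pair when their intervals are disjoint. We must delete vertices of least total weight so that no demand pair remains connected.

**Corollary 13.** *This problem has a randomized $O(\log^*k\,(\log\log^*k)^3)$-approximation. Under UGC, for large fixed $k$, it is NP-hard to approximate within $(1-o(1))\log^*k$. The upper bound applies to undirected node-weighted triangle-cast with $k$ sources.*

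*Proof.* Replace each vertex by a hyperedge consisting of its incident edges and one private node, keeping its interval and weight. A family of hyperedges can be satisfied together exactly when the intervals in each of its connected components have a common point. For intervals, this is equivalent to pairwise intersection. So feasible deletions correspond to clusterings at the same cost.

Conversely, the intersection graph of the hyperedges turns a clustering instance into a multicut instance. Now apply Theorems 4 and 6. For triangle-cast, give $s_i$ the interval $[1,i]$ and $t_j$ the interval $[j+1,k+1]$. These are disjoint exactly when $i\le j$. $\square$

## 5 Discussion

With exact categories, the approximation ratio stays at most 2 as hyperedges grow. With intervals, and assuming UGC, the best ratio grows linearly in the hyperedge size until it reaches about $\log^*k$, and then it essentially stops growing. The direct extension of the categorical LP captures this behavior.

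A factor of $(\log\log^*k)^3$ remains between our bounds, and we do not know whether an $O(\log^*k)$-stable interior rule exists. The results are asymptotic. The constants in Algorithm 1 are large, and we have not tested it on data.
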